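\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{property}{Property}

\newcommand{\U}{\mathcal{U}}
\newcommand{\Low}{\mathcal{L}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\GN}{\mathrm{GNORMP}}

\title{Complexity of near-optimal robust multilevel problems:\\ a short proof through a two-player game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Near-optimality robustness protects the upper levels of a multilevel problem against a lower level that optimizes only approximately. Besançon, Anjos and Brotcorne showed that, with $s$ upper levels and a lower level in $\Sigma_r^{P*}$, the robust problem belongs to $\Sigma_{r+s}^P$. We give a short proof, in which two players take turns improving on each other's solution at ever deeper levels. The same game handles deviations at any number of levels. We also state explicitly the convention on the size of solutions that underlies the theorem, and show that it cannot be dropped.
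\end{abstract}

\section{Introduction}

In a multilevel optimization problem, decision-makers act in a fixed order, and each of them counts on an optimal reaction from those who follow. Near-optimality robustness \cite{bab24} weakens this expectation. A follower may return any solution whose value is within a tolerance of the optimum, and the constraints of the leaders have to hold for all such solutions.

The choice of a harmful near-optimal response can be modelled as one more decision-maker, so one might expect the problem to climb one step in the polynomial hierarchy. Besançon, Anjos and Brotcorne \cite{bab21} showed that it does not. Their most general result, Theorem~4, allows any fixed number of upper levels and a lower level anywhere in the hierarchy. It contains their other membership results as special cases.

This paper proves that theorem from one observation. A solution that passes the tests at the bottom level is infeasible exactly when some intermediate level has a better feasible solution. Two players can therefore settle the decision problem by exchanging improved solutions. Every reply moves to a deeper level, so the exchange is short, and counting its moves gives the complexity class. No intermediate level has to be solved or placed in the hierarchy, and no bilevel case has to be treated first.

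Section~\ref{sec:background} presents the model and earlier work. Section~\ref{sec:main} contains the whole proof, namely Lemma~\ref{lem:claims} and Theorem~\ref{thm:main}. The next two sections are complements on which it does not depend: Section~\ref{sec:several} extends the result to deviations at several levels, and Section~\ref{sec:size} examines the size of solutions in mixed-integer linear problems. Section~\ref{sec:conclusion} concludes.

\section{Background on near-optimal robust multilevel problems}\label{sec:background}

We first describe the generalized near-optimal robust multilevel problem of \cite{bab21}. It has upper levels $\U_1,\dots,\U_s$, with $\U_1$ on top, and a bottom level $\Low$. Level $\U_i$ chooses $x_i\in\X_i$, and we write $x=(x_1,\dots,x_s)$. The bottom level solves
\[
\Low(x):\quad \min_y\,\{f(x,y) : y\in\Y(x)\},
\]
where $\Y(x)$ may itself be defined by further levels of optimization. A \emph{point} is a vector $w=(x,v)$, with $x_i\in\X_i$ for all $i$ and $v$ a value of the bottom-level variables. We put $w_{<i}=(x_1,\dots,x_{i-1})$. For a tolerance $\delta\ge0$, the near-optimal set is
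\[
\Z(w)=\{z\in\Y(x) : f(x,z)\le f(x,v)+\delta\}.
\]

The upper levels are defined from the bottom up. Given $w_{<i}$, level $i$ chooses the remaining coordinates of $w$ so as to solve
\begin{subequations}\label{prob:level}
\begin{align}
\U_i(w_{<i}):\quad \min\ & F_i(w)\\
\text{s.t. } & w \text{ is optimal at level } i+1,\label{eq:opt}\\
& G_{ik}(x,z)\le0\qquad \forall z\in\Z(w),\ k=1,\dots,m_i.\label{eq:rob}
\end{align}
\end{subequations}
Let $S_i$ be the set of points satisfying \eqref{eq:opt} and \eqref{eq:rob}. For $j\le s$, a point $w$ is \emph{optimal at level $j$} if $w\in S_j$ and no $w'\in S_j$ with $w'_{<j}=w_{<j}$ has $F_j(w')<F_j(w)$. It is optimal at level $s+1$ if $v$ is an optimal solution of $\Low(x)$.

The problem $\GN_s$ is $\U_1$. For $s=1$ it is the near-optimal robust bilevel problem. The \emph{canonical} problem imposes \eqref{eq:rob} only for $z=v$. Each constraint has an \emph{adversarial problem}
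\[
\A_{ik}(x,t):\quad \min_z\,\{-G_{ik}(x,z) : z\in\Y(x),\ f(x,z)\le t\}.
\]

We now turn to earlier complexity results. Jeroslow \cite{jeroslow} connected multilevel optimization to the polynomial hierarchy by encoding quantifiers as levels. Buchheim \cite{buchheim} proved that linear bilevel optimization, optimistic or pessimistic, is in $\mathcal{NP}$. Sugishita and Carvalho obtained matching upper bounds for multilevel linear and mixed-binary problems \cite{sc-multi}, and for bilevel integer linear problems \cite{sc-int}. A central issue in these upper bounds is the encoding size of solutions.

The only earlier proof we know for $\GN_s$ is that of \cite{bab21}. It uses a six-step verification procedure, which solves the intermediate levels and computes a worst-case response for each top-level constraint. The complexity of the intermediate levels is bounded by induction on $s$. The base case is a separate theorem with its own verification procedure.

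The principle that replaces these steps here is classical. In an acyclic directed graph, the \emph{kernel} is the set of vertices none of whose successors lies in the set, and a player who can move into it wins the game of moving along arcs \cite{vnm,berge}. The same idea underlies abstract argumentation \cite{dung}. Lemma~\ref{lem:claims} says that the feasible sets of all upper levels together form such a kernel. The closest statement we know in multilevel optimization is the description of the feasible set by the value functions of all deeper levels \cite[Lemma~11]{sc-multi}.

\section{Complexity of the generalized near-optimal robust problem}\label{sec:main}

The integers $r\ge0$ and $s\ge1$ are fixed, and $\Sigma_0^P=\mathcal{P}$. A minimization problem is said to belong to a class when its decision problem does: given the data, the parameters and a rational $\Gamma$, is there a feasible solution of value at most $\Gamma$?

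\begin{definition}[{\cite[Definition~1]{bab21}}]\label{def:star}
Let $\Hs$ be a set of functions of the bottom-level variables. The problem $\Low$ is in $\Sigma_r^{P*}[\Hs]$ if it is in $\Sigma_r^P$, and remains so when one linear constraint is added and the objective is replaced by a function of $\Hs$.
\end{definition}

As in \cite{bab21}, the problem $\Low$ is taken in epigraph form, so that a bound on its objective is a linear constraint. When $-G_{ik}(x,\cdot)\in\Hs$, the problem $\A_{ik}$ is thus one of the modified problems in the definition.

We work under two conventions on encodings.
\begin{itemize}
\item[(C1)] \emph{Evaluation.} The constraints are listed in the input. At rational arguments, membership in $\X_i$ and the rational values of $F_i$, $f$ and $G_{ik}$ are computable in polynomial time. Membership in $\Y(x)$ can be tested in polynomial time with a $\Sigma_r^P$ oracle.
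\item[(C2)] \emph{Short solutions.} If one of the problems $\U_i$, $\Low$, $\A_{ik}$, with rational parameters, has a feasible solution of value $\le\Gamma$ (respectively $<\Gamma$), then it has such a solution that is rational and of size polynomial in the size of the data, the parameters and $\Gamma$.
\end{itemize}
Both belong to the setting of \cite{bab21}, although its theorems do not list them. Convention (C1) is invoked in the verification steps. Convention (C2) is used tacitly: solutions serve as certificates at every level \cite[Proposition~1]{bab21}, and the verifier reads optimal solutions of the subproblems. Section~\ref{sec:size} proves (C2) for the mixed-integer linear models of \cite{bab21} with bounded integer variables, and shows that the theorem is false if (C2) is omitted.

Under these conventions, strict bounds are no harder than weak ones. A short solution has a value with denominator at most $2^q$, for some $q$ polynomial in the input size. If $\Gamma$ has denominator $d$, asking for a value $<\Gamma$ is therefore the same as asking for a value $\le\Gamma-2^{-q}/d$.

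The only external result in the proof is the quantifier description of the hierarchy.

\begin{proposition}[\cite{stockmeyer,wrathall}]\label{prop:ph}
Suppose that the yes-instances $I$ of a problem are those satisfying
\[
\exists c_1\,\forall c_2\cdots Q c_s\ R(I,c_1,\dots,c_s),
\]
where the quantifiers alternate and range over strings of polynomially bounded length, and $R$ is decidable in polynomial time with a $\Sigma_r^P$ oracle. Then the problem is in $\Sigma_{r+s}^P$.
\end{proposition}

We can now define the moves of the game.

\begin{definition}\label{def:claims}
A \emph{claim} is a pair $(i,w)$, where $1\le i\le s$ and $w=(x,v)$ is a point.
\begin{enumerate}
\item It is \emph{true} if $w\in S_i$, and \emph{false} otherwise.
\item It is \emph{legal} if $v$ is optimal for $\Low(x)$ and $w$ satisfies the constraints \eqref{eq:rob} of levels $i,\dots,s$.
\item A claim $(j,w')$ \emph{challenges} it if $j>i$, $w'_{<j}=w_{<j}$ and $F_j(w')<F_j(w)$.
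\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:claims}
A claim is true if and only if it is legal and no true claim challenges it.
\end{lemma}

\begin{proof}
If $w\in S_i$, then $w$ is optimal at every level $j>i$ by \eqref{eq:opt}. Hence $(i,w)$ is legal and no true claim challenges it.

Conversely, let $(i,w)$ be legal and false, and take the largest $l\in\{i,\dots,s\}$ with $w\notin S_l$. Legality gives $w\in S_s$, so $l<s$ and $w\in S_{l+1}$. As $w$ satisfies \eqref{eq:rob} at level $l$, it must fail to be optimal at level $l+1$. Thus some true claim $(l+1,w')$ challenges $(i,w)$.
\end{proof}

\begin{theorem}[{\cite[Theorem~4]{bab21}}]\label{thm:main}
Suppose that $\Low$ is in $\Sigma_r^{P*}[\Hs]$, with $-G_{ik}(x,\cdot)\in\Hs$ for all $i$, $k$ and $x$. Then $\GN_s$ is in $\Sigma_{r+s}^P$.
\end{theorem}

\begin{proof}
Given an instance and a bound $\Gamma$, let two players take turns stating legal claims. The first player opens with a claim $(1,w)$ such that $F_1(w)\le\Gamma$. Each later claim must challenge the one just before it, and a player who cannot move loses. The level increases with each move, so there are at most $s$ moves.

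A player who states a true claim wins: by Lemma~\ref{lem:claims}, every reply is false and can be answered by another true claim. On a yes-instance, the first player opens with a true claim. On a no-instance, every opening is false, and the second player answers with a true claim. So the first player wins exactly on the yes-instances.

By (C1) and (C2), each true claim that the winner needs can be chosen rational, of size polynomial in the size of the input and of the preceding claim. As $s$ is fixed, there are polynomials $p_1,\dots,p_s$ such that, on inputs of size $n$, limiting the $t$-th move to a string $c_t$ of at most $p_t(n)$ bits does not change the winner. The yes-instances are therefore those for which
\[
\exists c_1\,\forall c_2\cdots Qc_s:\quad
\text{the longest prefix of $(c_1,\dots,c_s)$ that obeys the rules has odd length.}
\]

The rules can be checked in polynomial time with a $\Sigma_r^P$ oracle. Indeed, the opening bound and the challenges are plain comparisons. A claim $(i,(x,v))$ is legal exactly when $v\in\Y(x)$, the problem $\Low(x)$ has no solution of value $<f(x,v)$, and no problem $\A_{lk}(x,f(x,v)+\delta)$ with $l\ge i$ has a solution of value $<0$. The first test is covered by (C1), and the others by the hypothesis on $\Low$. Proposition~\ref{prop:ph} completes the proof.
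\end{proof}

The case $s=1$ gives the other membership results of \cite{bab21}: Theorem~1 there is the case $r=1$, the first assertion of Theorem~2 is the case $r=0$, and Theorem~3 is the case in which $\Low$ is a mixed-integer linear problem with $r$ levels. The remaining assertion of Theorem~2 there is that convex upper-level constraints can take the problem out of $\mathcal{NP}$. The next example shows this, provided that $\mathcal{NP}\ne\mathrm{co}\mathcal{NP}$.

\begin{example}
Given a graph $(V,E)$ and an integer $K$, take $s=1$, $\Y(x)=[0,1]^V$, $f=0$ and the single constraint function $G(x,z)=\sum_{ab\in E}(z_a-z_b)^2-K$. A convex function attains its maximum over the cube at a vertex. Hence the robust problem is feasible if and only if no cut has more than $K$ edges, which is $\mathrm{co}\mathcal{NP}$-hard to decide \cite{gjs}.
\end{example}

\section{Complexity of problems with deviations at several levels}\label{sec:several}

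A closing remark in \cite[Section~5]{bab21} states that robustness can be added at several levels at once. In this section we formulate such a model and show that the same game applies, with harmful deviations as a second kind of challenge.

Fix a number $N$ of levels, all given explicitly, and let points be vectors $w\in\X_1\times\dots\times\X_N$. Level $l$ has an objective $F_l$ and a vector $G_l$ of constraint functions. A set $D$ of pairs $(l,j)$ with $l<j$ specifies that level $l$ guards against deviations of level $j$, with tolerance $\delta_{lj}\ge0$. Put $S_N=\{w:G_N(w)\le0\}$. For $l<N$, let $S_l$ consist of the points $w$ that are optimal at level $l+1$, satisfy $G_l(w)\le0$, and satisfy, for every $j$ with $(l,j)\in D$,
\begin{equation}\label{eq:multi}
G_l(w')\le0\qquad\text{for all } w'\in S_j \text{ with } w'_{<j}=w_{<j},\ F_j(w')\le F_j(w)+\delta_{lj}.
\end{equation}
The problem is to minimize $F_1$ over $S_1$. An adversarial problem now minimizes a component of $-G_l$ over $S_j$, with $w'_{<j}$ fixed and a bound on $F_j$. We keep (C1), which no longer involves an oracle, and (C2), for the levels and these adversarial problems.

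\begin{theorem}\label{thm:several}
For every choice of $D$, this $N$-level problem is in $\Sigma_N^P$.
\end{theorem}

\begin{proof}
For $1\le i\le N$, call $(i,w)$ true if $w\in S_i$, and legal if $G_l(w)\le0$ for all $l\ge i$. Let $(j,w')$ challenge $(i,w)$ if $j>i$, $w'_{<j}=w_{<j}$, and one of the following holds:
\begin{enumerate}
\item $F_j(w')<F_j(w)$;
\item for some $l\ge i$ with $(l,j)\in D$, we have $F_j(w')\le F_j(w)+\delta_{lj}$ and $G_l(w')\not\le0$.
\end{enumerate}
If $(i,w)$ is true, then $w\in S_l$ for all $l\ge i$, so the claim is legal and no true claim challenges it. If it is legal and false, take the largest $l$ with $w\notin S_l$. Then $i\le l<N$ and $w\in S_{l+1}$, and either $w$ is not optimal at level $l+1$ or \eqref{eq:multi} fails. Both cases give a true challenge, which can be taken short by (C2).

Thus Lemma~\ref{lem:claims} still holds. The game in the proof of Theorem~\ref{thm:main} now has at most $N$ moves, and its rules can be checked in polynomial time. Proposition~\ref{prop:ph} applies with $N$ quantifiers and $r=0$.
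\end{proof}

In particular, take $N=s+r$ and $D=\{(l,s+1):l\le s\}$. When $\Low$ is given explicitly as a problem with $r\ge1$ levels, each of which satisfies the conventions, the conclusion of Theorem~\ref{thm:main} holds without any hypothesis on $\Hs$.

\section{Size of solutions in mixed-integer multilevel problems}\label{sec:size}

In this section all objectives and constraints are affine with rational coefficients. For such problems, \cite{bab21} assumes the following condition from \cite{fischetti}.

\begin{property}\label{prop:mixed}
No continuous variable of a level occurs in an objective or constraint of a deeper level.
\end{property}

\begin{proposition}\label{prop:bounded}
In the model of Section~\ref{sec:several}, let each $\X_l$ be the product of a real space and the set of integer points of a bounded box given in the input. If Property~\ref{prop:mixed} holds, then so does \textup{(C2)}.
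\end{proposition}

\begin{proof}
Call a set of points \emph{tame} if, whenever all integer variables are fixed, the remaining slice is a polyhedron with a description of size polynomial in the instance. Minimizing an affine function over a tame set, possibly with some coordinates fixed and one constraint added, amounts to finitely many linear programs of polynomial size.

A feasible rational linear system has a solution of polynomial size, and a rational linear program with finite value has an optimal solution of polynomial size \cite[Chapter~10]{schrijver}. The optimal value over a tame set is therefore infinite, or attained and of polynomial size. Moreover (C2) holds for such a problem: in the relevant slice, take an optimal solution or, if the program is unbounded, a solution of value at most $\Gamma-1$. It remains to show that every $S_l$ is tame.

This is clear for $S_N$. Assume it for all $j>l$, and fix the integer variables. By Property~\ref{prop:mixed}, this determines the optimal value $\varphi_j$ of every level $j>l$. If some $\varphi_j$ is infinite, the slice of $S_l$ is empty. Otherwise, optimality at level $l+1$ adds the inequality $F_{l+1}(w)\le\varphi_{l+1}$ to the slice of $S_{l+1}$, and implies $F_j(w)=\varphi_j$ for all $j>l$.

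In \eqref{eq:multi}, the tails $w'_{\ge j}$ then range over a nonempty set that depends only on the integer variables. Write a component of $G_l(w')$ as $a(w_{<j})+b(w'_{\ge j})$, with $a$ and $b$ affine. Its constraint becomes $a(w_{<j})+\psi\le0$, where $\psi$ is the supremum of $b$ over that set. If $\psi=+\infty$, the slice is empty. The finite constants $\varphi_j$ and $\psi$ have polynomial size because $S_j$ is tame. Since $N$ is fixed, all the sets $S_l$ are tame.
\end{proof}

Without bounds on the integer variables, linearity and Property~\ref{prop:mixed} are not enough. We use a theorem of Haase \cite{haase}: for fixed $k\ge1$, deciding Presburger sentences with $k+1$ alternating quantifier blocks, the first existential, is complete for $\Sigma_k^{\mathrm{EXP}}$. This class is defined like $\Sigma_k^P$, with exponential instead of polynomial bounds on lengths and time. As in \cite{jeroslow}, we turn quantifiers into levels.

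\begin{proposition}\label{prop:unbounded}
Consider $\GN_s$ with affine data, $\delta=0$, unbounded integer variables at the upper levels and a linear program at the bottom level. For some fixed $s$, this problem lies outside the polynomial hierarchy.
\end{proposition}

\begin{proof}
Take a sentence $\exists y_1\forall y_2\cdots Qy_s\,\phi(y)$ over vectors of nonnegative integers. We may assume that $\phi$ is a Boolean combination of atoms $a_h(y)\ge1$, where each $a_h$ is affine with integer coefficients. Level $\U_i$ chooses $y_i$. The bottom level minimizes $\sum_h(u_h+u'_h)$ subject to
\[
u_h\ge0,\qquad u_h\ge a_h(y),\qquad u'_h\ge0,\qquad u'_h\ge a_h(y)-1.
\]
Its optimal solution is unique, so the robust and canonical problems coincide. In this solution, $u_h-u'_h$ is the truth value of the $h$-th atom.

Give $\U_s$ a binary variable for each connective of $\phi$, with the usual linear constraints that force these variables to evaluate $\phi$. Let the binary variable $\theta$ hold the result. Existential levels minimize $-\theta$ and universal levels minimize $\theta$. As $\theta$ takes only two values, every level attains its optimum. By backward induction, $\theta$ at an optimum of level $i$ is the truth value of the subformula that starts at the $i$-th quantifier block. The sentence is thus true if and only if $\U_1$ has a feasible solution of value at most $-1$.

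Suppose that the problem were in the polynomial hierarchy $\mathrm{PH}$ for every $s$. By Haase's theorem, every class $\Sigma_k^{\mathrm{EXP}}$ would be contained in $\mathrm{PH}$, and the case $s=2$ would give $\mathrm{EXP}\subseteq\Sigma_k^P$ for some $k$. Padding would then yield
\[
2\mathrm{EXP}\subseteq\Sigma_k^{\mathrm{EXP}}\subseteq\mathrm{PH}\subseteq\mathrm{EXP},
\]
which contradicts the deterministic time hierarchy theorem.
\end{proof}

These problems satisfy (C1) and Property~\ref{prop:mixed}, and their bottom level is in $\Sigma_r^{P*}[\Hs]$ for every $r$, with $\Hs$ the affine functions. Hence (C2) cannot be omitted from Theorem~\ref{thm:main}, whatever the proof, nor from its counterpart for canonical problems.

\section{Conclusion}\label{sec:conclusion}

We have derived the complexity bound for near-optimal robust multilevel problems from a game in which each move improves a solution at a deeper level. The game also explains the result. Robustness changes which moves are allowed, but not how many moves can be played, and it is the number of moves that sets the class. The same reasoning covers any pattern of deviations among the levels.

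Proposition~\ref{prop:unbounded} does not identify the number of levels at which unbounded integer variables take the problem out of the polynomial hierarchy. Determining this number, and whether robustness lowers it, is a question for further work.

\end{document}
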